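# Minimax bounds for recursive distribution estimation over all watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds for recursive estimation with watermarks take the detector as given, with error statistics that are known and independent of content. In this work, the learner chooses the watermark. An adversary without the key may prompt any generation of models, edit the outputs, and select which ones enter the corpus, provided that a prescribed number of unpredictable blocks survives in each document. We construct a distortion-free watermark and show that, in the worst case over block alphabets, it is exactly minimax optimal among all stateless watermarks, for every sample size, mixing schedule and bounded loss. We then determine the minimax $\ell_2^2$ loss up to absolute constants whenever the number of surviving blocks exceeds its chance level by an absolute factor. The estimator uses negative weights to cancel the synthetic samples without knowing their distribution. Discarding suspected samples is polynomially worse for every watermark. Finally, for long documents, we find a sharp single-letter threshold on how rare real samples can become.

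## I. Introduction

Generative models are increasingly trained on the outputs of their predecessors, and their quality can degrade as a result [1]. Kanabar and Gastpar quantified this effect for discrete distributions. If each of $n$ new samples is real with probability $\alpha$, the batch is in most regimes worth $n\alpha^2$ clean samples, although it contains about $n\alpha$ real ones [2]. With a watermark detector whose output law is $Q_1$ on real samples and $Q_0$ on synthetic samples, its worth rises to [3]

$$n\alpha^2\left(1+\chi^2\big(Q_1\,\|\,\alpha Q_1+(1-\alpha)Q_0\big)\right).\tag{1}$$

This formula leaves two questions open. First, which detectors can an actual watermark produce, and which watermark is best for learning? Second, can (1) be attained without knowing how the synthetic samples were made? The estimator of [3] knows $\alpha$, $Q_0$ and the synthetic distribution, and it needs detection to be independent of content. For text, however, the strength of a watermark depends on the prompt and on later edits, and users choose what to publish.

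We answer both questions under a single assumption on the synthetic documents. Each has $L$ blocks, and at least $s$ of them must be unedited blocks that had probability at most $1/m$ when they were generated.

We first show that an optimal watermark exists. It is a deliberately weakened form of the Gumbel-max watermark, which we call the *calibrated race*, and it depends only on $m$. Under this watermark, every editing strategy reduces to the choice of a hidden subset of positions. Conversely, for each such choice there is an editor against which no other watermark reveals more.

We then show that the optimal effective sample size is (1), evaluated at one explicit detector. This holds up to absolute constants when $s\ge 60L/m$ or $L=O(m)$, and up to a factor $e^{O(L/m)}$ always. The level $L/m$ is the number of blocks that an independent redrawing would reproduce by chance. Below it, exponentially many samples are necessary.

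### A. Notation

We write $\Delta_k$ for the simplex on $[1:k]=\{1,\dots,k\}$, where $k\ge2$, and $e_x$ for its vertices. Components of vectors are indexed by square brackets. $\mathrm{Exp}(\theta)$ is the exponential law of rate $\theta$, and $d(\cdot\|\cdot)$ is the binary relative entropy. Logarithms are natural.

### B. Related work

Learning from self-contaminated data is studied in [1]–[4], and [3] is our starting point. Watermarks for language models include the Gumbel-max [5], green-list [6] and tournament [7] schemes. Optimal detection is studied in [8]–[10]. In particular, Lattimore [10] uses a symmetric random next-token distribution to show that Gumbel-max is nearly optimal for detection, and our converse uses a prior of this kind.

The closest estimation results concern the *proportion* of watermarked text. Li et al. [11] derive optimal weights given a sample of watermarked scores. Chai and Wang [12] treat Gumbel-max with unknown next-token distributions, and Ye [13] bounds the share of edited watermarked documents. These works analyze given watermarks, whereas we optimize the watermark and estimate the real distribution itself.

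Several of our ingredients have precedents.

- Selecting the best of several candidates gives a known score law when the candidates are distinct [14].
- Keyed and private noise are blended in [15]. Our blending uses the exponential autoregression of Gaver and Lewis [16], with a coefficient tuned to each block.
- Lemma 2 is a comparison of experiments in the sense of Blackwell [17]. Its first step is the argument behind Border's theorem on auctions [18].
- Signed weights are used to invert known noise in learning with noisy labels [19] and in population recovery [20].

## II. Problem Setup

Fix integers $m\ge2$ and $1\le s\le L$, and a sequence $(n_t,\alpha_t)_{t\ge0}$ in $\mathbb N\times(0,1]$. A sample consists of a label $X\in[1:k]$, a document $T\in\mathcal V^L$, and a key $K$. The block alphabet $\mathcal V$ is finite, with $|\mathcal V|\ge m$. A block may be a token or a longer passage, and the label may be any attribute of interest.

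### A. Sampling procedure

*a) Watermarking:* A watermark consists of a distribution of keys and a randomized sampling rule. The rule receives a key, a prefix of blocks, and a distribution $\pi$ on $\mathcal V$. It returns a block in the support of $\pi$, and keeps no state between calls. The watermark is distortion-free if, averaged over the key, the generated documents have their unwatermarked law. We allow watermarks that are not distortion-free.

*b) Real samples:* The pair $(X,T)$ is drawn from an unknown law whose $X$-marginal is $p\in\Delta_k$. The key is drawn independently.

*c) Synthetic samples:* These are produced by an *editor*, which works in sessions. Each session has a fresh key that is hidden from the editor. For $j=1,\dots,L$, the editor supplies a prefix of length $j-1$ and a distribution $\pi_j$, and receives a block $V_j$ from the watermark. It then either starts a new session or publishes a pair $(X,T)$ of its choice.

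Position $j$ is *intact* if

$$T[j]=V_j\quad\text{and}\quad \pi_j[V_j]\le 1/m .$$

We require only that the editor publishes almost surely, and that the published document has at least $s$ intact positions. Its choices may be randomized. They may depend on $p$, on the answers it has received, and on all earlier samples, their keys, and the released estimates. This covers sampling from any earlier generation, prompting, rewriting and curation.

*d) Recursive estimation:* Batch $t$ has $n_t$ samples, each of which is real with probability $\alpha_t$ independently of the past. The estimator sees the triples $(X,T,K)$ of batches $0,\dots,t$ and releases $\widehat P_t\in\Delta_k$, possibly using fresh randomness.

*e) Oracle-assisted baseline:* An estimator that is told the provenances has $M_t=\sum_{i=0}^t n_i\alpha_i$ real samples on average.

### B. Measuring performance

**Definition 1 (Minimax expected loss).** The minimax loss over all watermarks is

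$$r_{t,k}=\sup_{\mathcal V}\ \inf_{\text{watermark, estimator}}\ \sup_{\text{real law, editor}}E\big[\ell_2^2(\widehat P_t,p)\big].$$

As in [3], we call the inverse of this loss, up to constants, the effective sample size.

## III. Main results

The results are stated in terms of a simpler problem that involves neither documents nor keys. Let

$$P_0=\mathrm{Exp}(1),\qquad P_+=\mathrm{Exp}(m),\qquad P_-=\frac{mP_0-P_+}{m-1}.$$

These are probability laws, and $P_0=\frac1mP_++(1-\frac1m)P_-$. For $J\subseteq[1:L]$, let $P_J$ be the product law with factor $P_+$ on $J$ and $P_-$ elsewhere. We write $E_J$ and $E_0$ for expectations under $P_J$ and $P_0^L$.

**Definition 2 (Agreement model).** A sample is a label $X$ together with scores $Z\in(0,\infty)^L$. Given all earlier samples, a sample in batch $i$ has law

$$\alpha_i\,p\otimes P_0^L+(1-\alpha_i)\sum_{x}\sum_{|J|\ge s}\nu[x,J]\;e_x\otimes P_J,\tag{2}$$

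where the probability vector $\nu$ is an arbitrary function of those earlier samples. The minimax loss of this model is denoted by $r^{(\mathrm a)}_{t,k}$.

### A. The optimal watermark

**Definition 3 (Calibrated race).** The key consists of independent $\mathrm{Exp}(1)$ variables $K_j[v]$, for $j\in[1:L]$ and $v\in\mathcal V$. Given $\pi$ at position $j$, set

$$c_v=\frac{(m-1)\pi[v]}{1-\pi[v]}\ \text{ if }\pi[v]\le\frac1m,\qquad c_v=0\ \text{ otherwise}.$$

Draw private independent variables $B_v\sim\mathrm{Ber}(1-c_v)$ and $W_v\sim\mathrm{Exp}(1)$, and return

$$V_j=\arg\min_{v:\,\pi[v]>0}\frac{c_vK_j[v]+B_vW_v}{\pi[v]}.$$

The scores of a document $T$ are $Z_j=K_j[T[j]]$.

Setting every $c_v$ to $1$ would give the Gumbel-max watermark. The coefficients above weaken it so that all intact blocks have the same score law.

**Theorem 1 (Optimality of the calibrated race).** *The calibrated race is distortion-free. For all parameters, and for every measurable loss with values in $[0,\ell_{\max}]$ in place of $\ell_2^2$:*

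1. *On every alphabet $\mathcal V$, the minimax loss with the calibrated race is at most $r^{(\mathrm a)}_{t,k}$.*
2. *The minimax loss with any watermark on $\mathcal V$ is at least $r^{(\mathrm a)}_{t,k}-\ell_{\max}Lm^2\sum_{i=0}^t n_i/|\mathcal V|$.*

*Hence $r_{t,k}=r^{(\mathrm a)}_{t,k}$, and the calibrated race attains this value.*

### B. Minimax bounds over all watermarks

Real scores can be generated by placing each position in $J$ independently with probability $1/m$ and then drawing $Z\sim P_J$. Given $Z$, the events $\{j\in J\}$ are then independent, with probabilities $q(Z_j)$, where $q(z)=e^{-(m-1)z}$. Under this joint law, define

$$\lambda=E|J|=\frac Lm,\qquad H=\Pr\{|J|\ge s\mid Z\},\qquad h=\Pr\{|J|\ge s\},\qquad R=\frac Hh .$$

Thus $R$ is the density of the scores, relative to $P_0^L$, when $J$ is conditioned on $|J|\ge s$. Let

$$\psi(\alpha)=E_0\left[\frac{\alpha^2}{\alpha+(1-\alpha)R}\right],\qquad N_t=\sum_{i=0}^tn_i\psi(\alpha_i).\tag{3}$$

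The quantity $n\psi(\alpha)$ is exactly (1) for $Q_1=P_0^L$ and $Q_0=R\cdot P_0^L$. We have $\alpha^2\le\psi(\alpha)\le\alpha$, the first inequality being Jensen's.

**Theorem 2 (Lower bound for every watermark).** *For all parameters,*

$$r_{t,k}\ge\frac1{64}\min\left\{1,\frac1{N_t}\right\}.$$

*Moreover, let $s\le(1-\epsilon)\lambda$ with $\epsilon\in(0,1)$, and let every $\alpha_i\le1/2$. Then $r_{t,k}\ge1/4$ as long as $M_t\le\frac14e^{\epsilon^2\lambda/2}$.*

**Theorem 3 (Upper bound with the calibrated race).** *There is a sequence of deterministic estimators such that, with the calibrated race, for every real law and every editor,*

$$E\big[\ell_2^2(\widehat P_t,p)\big]\le\begin{cases}300/N_t&\text{if }s\ge60\lambda,\\[2pt]300\,e^{25\lambda}/N_t&\text{always.}\end{cases}$$

*The same bounds hold if the samples of batch $i$ are real with an unknown probability $a_i\ge\alpha_i$.*

For $s\ge60\lambda$, the two theorems give $r_{t,k}=\Theta(\min\{1,1/N_t\})$, with constants that depend on none of the parameters. The exponential factor cannot be removed in general. Indeed, for $\alpha_i=1/2$ we have $N_t\ge M_t/2$, so the second part of Theorem 2 forces such a factor below the chance level.

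### C. Long documents

For $1/m<\rho<1$, define

$$C(\rho,m)=\sup_{\theta\ge0}\left\{\theta\rho-\int_0^1\log\big(1+(e^\theta-1)u^{m-1}\big)\,du\right\}-d\left(\rho\,\Big\|\,\frac1m\right).$$

**Theorem 4 (Threshold for long documents).** *We have $C(\rho,m)>0$. Fix $m$, $\rho$ and $\beta>0$. Let $L\to\infty$ with $s=\lceil\rho L\rceil$, with $\alpha_i=\alpha=e^{-\beta L}$ for all $i$, and with $M_t$ bounded.*

1. *If $\beta<C(\rho,m)$, then $\psi(\alpha)/\alpha\to1$. With the calibrated race, the provenances of all samples can be recovered with probability tending to one, uniformly over editors.*
2. *If $\beta>C(\rho,m)$, then $\psi(\alpha)/\alpha\to0$, and $r_{t,k}\ge1/64$ for all large $L$.*

Below the threshold, the oracle-assisted loss is therefore attained up to $o(1)$. Above it, no watermark makes a bounded number of real samples sufficient, however large that number is. The four theorems are proved in the appendices.

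## IV. Discussion

The estimator of Theorem 3 attains (1) while knowing only $s$, $m$ and a lower bound on the real fraction. The lower bound has no memory term, unlike that of [3], because the editor is not confined to the latest estimate. It also does not rely on poor synthetic data: in the instance that gives the rate $1/N_t$, the synthetic label law is within $O(1/N_t)$ of $p$ in $\ell_2^2$.

### A. Watermarking when real samples are scarce

For documents of fixed length, the scaling in $\alpha$ is governed by

$$\kappa=\frac{L}{s(m-1)}.$$

**Proposition 1.** *Fix $m$ and $s<L$. As $\alpha\to0$,*

$$\psi(\alpha)=\begin{cases}\Theta(\alpha^{1+\kappa})&\kappa<1,\\ \Theta(\alpha^2\log(1/\alpha))&\kappa=1,\\ \Theta(\alpha^2)&\kappa>1.\end{cases}$$

*Proof:* Let $\Sigma$ be the sum of the $s$ smallest scores. Then $\Pi=e^{-(m-1)\Sigma}$ is the product of the $s$ largest values $q(Z_j)$, and $\Pi\le H\le\binom Ls\Pi$.

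The spacings of exponential order statistics give $\Sigma=\sum_{i=0}^{s-1}\frac{s-i}{L-i}W_i$, with independent $W_i\sim\mathrm{Exp}(1)$. The first coefficient is $s/L$ and the others are strictly smaller. Conditioning on $W_1,\dots,W_{s-1}$ shows that $\Pr\{\Sigma\ge y\}=\Theta(e^{-Ly/s})$ for $y\ge0$. Hence

$$P_0^L\{R\le x\}=\Theta(x^\kappa),\qquad 0<x\le1.\tag{4}$$

Integration by parts gives $\psi(\alpha)=\Theta\big(\alpha^2+\alpha^2\int_0^1x^\kappa(\alpha+x)^{-2}dx\big)$, and the three cases follow. ∎

Thus no watermark on documents of fixed length attains the oracle scaling $n\alpha$ in the worst case. The scaling $n\alpha^2$ improves by a power of $\alpha$ exactly when $s(m-1)>L$.

### B. Filtering and signed weights

The usual way to use a watermark is to discard suspected samples. Call an estimator a *filter* if it keeps each sample independently, with a probability depending on $(K,T)$, and outputs the empirical distribution of the kept labels. If nothing is kept, it outputs $e_1$.

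**Proposition 2.** *Fix $m$, $s<L$ and $\alpha\in(0,1)$, and consider one batch of $n$ samples. If the estimator in Definition 1 is restricted to filters, the minimax loss is $\Omega(n^{-2/(2+\kappa)})$. Without this restriction it is $\Theta(1/n)$.*

*Proof:* The second claim follows from Theorems 2 and 3. For the first, the simulation in Appendix A turns a filter for any watermark into a filter in the agreement model, which keeps a sample with some probability $f(Z)$.

Let $p$ be uniform on $\{1,2\}$, let all synthetic labels be $1$, and let the synthetic scores have density $R$. Put $w=E_0f$. If $w=0$, nothing is kept and the loss is $1/2$. Otherwise, by (4), there is an $x=\Omega(w^{1/\kappa})$ with $P_0^L\{R\le x\}\le w/2$, and so $E_0[Rf]\ge xw/2$. A kept sample is therefore synthetic with probability $\xi=\Omega(w^{1/\kappa})$.

Given that $Y\ge1$ samples are kept, the expected loss is $\frac12(\xi^2+(1-\xi^2)/Y)$. For every $Y\ge0$ it is thus at least $\frac12\max\{\xi^2,1/(Y+1)\}$. Either $\xi>1/2$, or $EY\le2nw$. By Jensen's inequality, the loss is

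$$\Omega\big(\max\{w^{2/\kappa},\,(1+2nw)^{-1}\}\big)=\Omega\big(n^{-2/(2+\kappa)}\big).\qquad\blacksquare$$

The estimator of Theorem 3 instead gives each sample a weight $g(Z)$ whose mean is exactly zero on synthetic samples, whatever their content. Calibration is what makes this possible. Under Gumbel-max, intact scores can have law $\mathrm{Exp}(\theta)^L$ for any $\theta\ge m$. For $g\in L^2(P_0^L)$, the mean of $g$ under this law is analytic in $\operatorname{Re}\theta>1/2$. If it vanishes for all $\theta\ge m$, it also vanishes at $\theta=1$, that is, on real samples.

### C. Other training objectives

The weights do not depend on the labels, so they can be used to train other models as well.

**Proposition 3.** *Let $s\ge60\lambda$, let $\mathcal F$ be a finite class of $[0,1]$-valued functions of $(X,T)$, and put $u=\log(4|\mathcal F|/\delta)$ for $\delta\in(0,1)$. Let $\bar G$ be the weights of Appendix C, clipped to $[-b,b]$ with $b=\sqrt{N_t/u}$. There is an absolute constant $c$ such that, if $N_t\ge cu$, then with probability at least $1-\delta$,*

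$$\max_{f\in\mathcal F}\left|\frac{\sum\bar G\,f(X,T)}{\sum\bar G}-E_{\mathrm{real}}f\right|\le c\sqrt{\frac u{N_t}},$$

*where the sums run over batches $0,\dots,t$.*

*Proof:* Let $f\in\mathcal F\cup\{1\}$, and let $G$ be the unclipped weights. By Lemma 1 and (8)–(10), the conditional means of the terms $Gf$ sum to $N'E_{\mathrm{real}}f$, where $N'\ge N_t/3$. The conditional second moments of $G$ sum to $O(N')$. Clipping therefore changes the sum of the means by $O(N'/b)$.

Bernstein's inequality for martingales [21] bounds the fluctuation by $O(\sqrt{N'u}+bu)$, except with probability $2e^{-u}$. Both errors are $O(N'\sqrt{u/N_t})$. A union bound and division by the case $f=1$ complete the proof. ∎

Minimizing the weighted training loss over $\mathcal F$ therefore has the standard worst-case guarantee for $N_t$ clean samples.

### D. Limitations

Some survival assumption is unavoidable, since a determined user can remove a watermark [22]. Documents that are independent of their keys are treated as real by our estimator. Fresh keys idealize pseudorandomness, as in [9]–[11], and we assume that the estimator can match each position to its key. The converse needs a large block alphabet, and it does not cover providers that keep a log of their outputs.

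When $\lambda$ is large and $s<60\lambda$, Theorem 1 remains exact, but our explicit bounds on $r_{t,k}$ do not match up to absolute constants. Finally, we do not address the Jensen gap of [3], which concerns synthetic samples drawn only from the latest estimate.

## Appendix A: Proof of the Optimality of the Calibrated Race

### A. Reducing every editor to the agreement model

**Lemma 1.** *The calibrated race is distortion-free. Conditionally on the past and on everything the editor has seen or chosen, the scores of a published document have a law that is a mixture of the laws $P_J$ with $|J|\ge s$.*

*Proof:* Note that $c_v\in[0,1]$. For $\theta\ge0$,

$$Ee^{-\theta B_vW_v}=\frac{1+c_v\theta}{1+\theta},\qquad Ee^{-\theta c_vK_j[v]}=\frac1{1+c_v\theta}.$$

The numerators in Definition 3 are therefore independent $\mathrm{Exp}(1)$ variables, and the ratios are independent exponentials with rates $\pi[v]$. Hence $V_j\sim\pi$. Different positions use independent parts of the key, so the watermark is distortion-free.

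Fix $v$ with $0<\pi[v]\le1/m$, and put $\theta=(1-\pi[v])/\pi[v]$, so that $c_v\theta=m-1$. The minimum of the other ratios is exponential with rate $1-\pi[v]$, and it is independent of which block attains it. Consequently,

$$\Pr\{V_j=v\mid K_j[v]=z\}=e^{-c_v\theta z}\,\frac{1+c_v\theta}{1+\theta}=\pi[v]\,m\,q(z),$$

and for $v'\ne v$,

$$\Pr\{V_j=v'\mid K_j[v]=z\}=\frac{\pi[v']}{1-\pi[v]}\big(1-\pi[v]\,m\,q(z)\big).$$

Since $m\,q$ is the density of $P_+$ relative to $P_0$, Bayes' rule shows that $K_j[v]$ has law $P_+$ given $V_j=v$. Given $V_j=v'\neq v$, it has law

$$\frac{P_0-\pi[v]P_+}{1-\pi[v]}=\frac{(\frac1m-\pi[v])P_++(1-\frac1m)P_-}{1-\pi[v]},$$

which is a mixture of $P_+$ and $P_-$. If $\pi[v]=0$ or $\pi[v]>1/m$, then $K_j[v]$ is not used. It keeps the law $P_0$, which is also such a mixture.

Now fix the past and the editor's private randomness. The event that the editor receives a given finite sequence of answers is an intersection of events, one for each call. Each involves only the key part and the private variables of that call. Conditioning on the answers therefore leaves the parts $K_1,\dots,K_L$ of the final session independent, and it determines $(X,T)$.

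The scores are thus conditionally independent. Their laws are $P_+$ at the intact positions and mixtures of $P_+$ and $P_-$ elsewhere. Expanding the product gives a mixture of laws $P_J$ in which every $J$ contains the intact positions. ∎

### B. Simulating every watermark

For $J\subseteq[1:L]$, consider the following procedure $\mathcal E_J$. At position $j$, draw candidates $C_1,\dots,C_m$ independently from the uniform law $\mu$ on $\mathcal V$. Supply their empirical distribution, together with the prefix $T[1],\dots,T[j-1]$, and receive $V_j$. If $j\in J$, set $T[j]=V_j$. Otherwise, delete one copy of $V_j$ from the candidates and choose $T[j]$ uniformly among the remaining $m-1$.

**Lemma 2.** *For every watermark there is a channel from $Z$ to $(K,T)$ with the following properties. If $Z\sim P_0^L$, then $K$ has the key distribution and $T\sim\mu^L$ is independent of it. For every $J$, if $Z\sim P_J$, then $(K,T)$ has the law produced by $\mathcal E_J$.*

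*Proof:* Fix a key and a prefix. Let $Q$ be the law of the returned block, averaged over the candidates. For a bijection $\sigma:[1:|\mathcal V|]\to\mathcal V$, let $Q_\sigma$ be the law of the candidate that comes last in the order $\sigma$. Thus

$$Q_\sigma\{\sigma(1),\dots,\sigma(i)\}=(i/|\mathcal V|)^m .$$

Let $f:\mathcal V\to\mathbb R$ be arbitrary, and let $\sigma$ sort $f$ increasingly. The watermark returns one of the candidates, so

$$E_Qf\le E\max_if(C_i)=E_{Q_\sigma}f .$$

No hyperplane therefore separates $Q$ from the laws $Q_\sigma$, and $Q=\sum_\sigma w_\sigma Q_\sigma$ for some probability vector $w$. By triangulating the convex hull of the $Q_\sigma$, we can choose $w$ as a measurable function of $Q$.

The channel first draws the key. For $j=1,\dots,L$, it computes $w$ from the key and the prefix built so far, draws $\sigma\sim w$, and sets

$$T[j]=\sigma\big(\lceil|\mathcal V|e^{-Z_j}\rceil\big).$$

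If $Z_j\sim P_0$, then $e^{-Z_j}$ is uniform on $(0,1)$, and $T[j]\sim\mu$. If $Z_j\sim P_+$, then $\Pr\{e^{-Z_j}\le u\}=u^m$, and $T[j]\sim Q$. By linearity, $Z_j\sim P_-$ gives $T[j]\sim(m\mu-Q)/(m-1)$.

The last two laws are the conditional laws of $T[j]$ under $\mathcal E_J$, given the key and the prefix, for $j\in J$ and $j\notin J$ respectively. Induction on $j$ completes the proof. ∎

### C. Proof of Theorem 1

For the first claim, use the calibrated race and apply any estimator for the agreement model to the pairs $(X,Z)$. Real samples have scores $Z\sim P_0^L$, independent of $X$. By Lemma 1, the law of each pair given the entire past has the form (2). Such laws form a convex set, so the law given only the earlier pairs has this form too. The estimator therefore faces an instance of the agreement model.

For the second claim, fix a watermark and an estimator. Build an estimator for the agreement model by passing each score vector through the channel of Lemma 2 and applying the given estimator to the resulting triples.

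Consider any instance of the agreement model. Let $\bar\nu$ be the conditional expectation of $\nu$ given the earlier simulated triples. By Lemma 2, the simulated triples have the same joint law as in the following process. Real documents are uniform and independent of their labels. A synthetic sample is made by drawing $(X,J)\sim\bar\nu$ and running $\mathcal E_J$.

Modify $\mathcal E_J$ so that it redraws the candidates until they are distinct. Every supplied distribution is then uniform on $m$ blocks, so all positions in $J$ are intact and the editor is admissible. Under the natural coupling, the modification changes some sample with probability at most $Lm^2\sum_{i\le t}n_i/|\mathcal V|$. The expected losses differ by at most $\ell_{\max}$ times this probability, which proves the second claim.

Letting $|\mathcal V|\to\infty$ gives $r_{t,k}=r^{(\mathrm a)}_{t,k}$. ∎

## Appendix B: Proof of the Lower Bound

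By Theorem 1, we may work in the agreement model. We use Le Cam's two-point bound: if the data laws under $p$ and $p'$ are within total variation $1/2$, the minimax loss is at least $\ell_2^2(p,p')/8$. In both instances below, the samples are independent, and synthetic scores have density $R$ independently of their labels. This is allowed because $R\cdot P_0^L$ is a mixture of the laws $P_J$ with $|J|\ge s$.

*Proof of Theorem 2:* Let $\delta^2=\frac1{64}\min\{1,1/N_t\}$ and $p_\pm=(\frac12\pm\delta)e_1+(\frac12\mp\delta)e_2$. Let the synthetic labels be uniform on $\{1,2\}$. Put $D_i=\alpha_i+(1-\alpha_i)R\ge\alpha_i$. Relative to counting measure times $P_0^L$, a sample in batch $i$ has density

$$f_\pm(x,Z)=\frac{D_i}2\pm(-1)^{x+1}\alpha_i\delta\ \ge\ \frac{D_i}4,\qquad x\in\{1,2\}.$$

Its relative entropy between the two hypotheses is at most

$$\chi^2(f_+\|f_-)\le2E_0\left[\frac{4\alpha_i^2\delta^2}{D_i/4}\right]=32\delta^2\psi(\alpha_i).$$

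The total relative entropy is at most $32\delta^2N_t\le1/2$, and Pinsker's inequality bounds the total variation by $1/2$. Since $\ell_2^2(p_+,p_-)=8\delta^2$, the first claim follows.

For the second claim, take $p=e_y$ with $y\in\{1,2\}$. Give the synthetic labels in batch $i$ the law $(\frac12e_1+\frac12e_2-\alpha_ie_y)/(1-\alpha_i)$. A sample then has density

$$\frac R2+\alpha_i\mathbb 1\{x=y\}(1-R).$$

Conditioning on an event of probability $h$ changes a law by at most $1-h$ in total variation, so $E_0|1-R|\le2(1-h)$. The total variation between the hypotheses is thus at most $2\alpha_i(1-h)$ per sample. The Chernoff bound gives $1-h\le e^{-\epsilon^2\lambda/2}$, so the total over all samples is at most $1/2$. Since $\ell_2^2(e_1,e_2)=2$, the loss is at least $1/4$. ∎

## Appendix C: Proof of the Upper Bound

### A. Useful Lemmas

Let $\omega=h/\Pr\{\mathrm{Bin}(L,1/m)=s\}\ge1$.

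**Lemma 3.** *Let $f\ge0$ be symmetric and nondecreasing in each score. For $|J|\ge s$,*

$$E_Jf\le\omega E_0[Rf]\le\omega E_0f .$$

*Proof:* The law $P_+$ is stochastically smaller than $P_0$, and hence than $P_-$. Therefore $E_Jf$ is a nonincreasing function of $|J|$ alone. Now $E_0f$ is its average under $|J|\sim\mathrm{Bin}(L,1/m)$, and $E_0[Rf]$ is the same average conditioned on $|J|\ge s$. The conditioned law gives weight $1/\omega$ to $|J|=s$. Both inequalities follow. ∎

The next lemma shows that a rapidly decaying function of the hidden set has an unbiased estimate with small variance.

**Lemma 4.** *Suppose that $|\Phi(J)|\le b\,3^{-|J|}$ for all $J\subseteq[1:L]$. Then there is a function $\widetilde\Phi(Z)$ such that, for all $J$,*

$$E_J\widetilde\Phi=\Phi(J),\qquad E_J\widetilde\Phi^2\le b^2e^{2\lambda}.$$

*Proof:* Put

$$\eta_j=\frac{(2m-1)q(Z_j)-1}{m-1}.$$

The $r$-th moment of $q(Z_j)$ is $1/(1+r(m-1))$ under $P_0$ and $m/(m+r(m-1))$ under $P_+$. It follows that:

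- under $P_+$, $\eta_j$ has mean $1$ and variance $m/(3m-2)\le1/2$;
- under $P_-$, $\eta_j$ has mean $0$ and variance $2/(3m-2)\le1/m$.

Define the multilinear polynomial

$$\widetilde\Phi=\sum_I\Phi(I)\prod_{j\in I}\eta_j\prod_{j\notin I}(1-\eta_j).$$

Its expansion around the indicator vector of $J$ is

$$\widetilde\Phi=\sum_S d_S\prod_{j\in S}\big(\eta_j-\mathbb 1\{j\in J\}\big),\qquad d_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\Phi\big((J\setminus S)\cup I\big).$$

Under $P_J$ the products are orthogonal, and those with $S\neq\emptyset$ have mean zero. Hence $E_J\widetilde\Phi=d_\emptyset=\Phi(J)$. The hypothesis gives $|d_S|\le b\,3^{-|J\setminus S|}(4/3)^{|S|}$. Summing over $S$,

$$E_J\widetilde\Phi^2\le b^2\left(\frac19+\frac{16}9\cdot\frac12\right)^{|J|}\left(1+\frac{16}{9m}\right)^{L-|J|}\le b^2e^{2\lambda}.\qquad\blacksquare$$

We also use Harris's inequality [23]: under a product law, bounded nonnegative coordinatewise nondecreasing functions satisfy $E[f_1f_2]\ge Ef_1\,Ef_2$.

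### B. Proof of Theorem 3

*1) The weights:* Fix $\alpha\in(0,1]$, and define

$$\phi=\frac{\alpha}{\alpha+(1-\alpha)R},\qquad A=\Big\{\sum_{j=1}^Lq(Z_j)\le2\lambda\Big\},\qquad\Phi(J)=\mathbb 1\{|J|\ge s\}\,E_J[\phi\mathbb 1_A].$$

The function $\phi\mathbb 1_A$ is a soft filter, and $\Phi(J)$ is the mean weight that it gives to a synthetic sample with hidden set $J$. We subtract an unbiased estimate of this mean:

$$g=\phi\mathbb 1_A-\widetilde\Phi .$$

The functions $\phi$, $\mathbb 1_A$ and $1-H$ are symmetric and nondecreasing in each score.

To apply Lemma 4, we bound $\Phi$. Under $P_+$ we have $\Pr\{q(Z_j)\le x\}=x^{m/(m-1)}\le x$ for $x\in[0,1]$, so $q(Z_j)$ is stochastically larger than a uniform variable. Hence $P_J\{A\}\le(2\lambda)^{|J|}/|J|!$. Put $\tau=\omega E_0[R\phi^2]$. For $|J|\ge s$, the Cauchy–Schwarz inequality and Lemma 3 give

$$\Phi(J)^2\le E_J[\phi^2]\,P_J\{A\}\le\tau\,9^{-|J|}\,\frac{(18\lambda)^{|J|}}{|J|!}.$$

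Lemma 4 therefore yields

$$E_J\widetilde\Phi^2\le\gamma\tau\ \text{ for all }J,\qquad\text{where }\gamma=e^{2\lambda}\max_{j\ge s}\frac{(18\lambda)^j}{j!}.\tag{5}$$

The same bound holds under $P_0^L$, which is a mixture of the $P_J$. Using Lemma 3 again,

$$E_Jg^2\le2(1+\gamma)\,\omega\,E_0[R\phi^2]\quad\text{for }|J|\ge s,\tag{6}$$

$$E_0g^2\le2(1+\gamma)\,\omega\,E_0[\phi^2].\tag{7}$$

We next compute the means. Averaging $\Phi(J)$ over the real law of $J$ gives $E_0\widetilde\Phi=E_0[\phi\mathbb 1_AH]$. Markov's inequality gives $P_0^L\{A\}\ge1/2$. By the construction of $g$ and two applications of Harris's inequality,

$$E_Jg=0\ \text{ for }|J|\ge s,\qquad E_0g=E_0[\phi\mathbb 1_A(1-H)]\ge\frac{1-h}2E_0\phi .\tag{8}$$

*2) The estimator:* Let $g_i$ and $\phi_i$ be these functions for $\alpha=\alpha_i$. Give each sample in batch $i$ the weight $G=g_i(Z)$. Summing over batches $0,\dots,t$, set

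$$S=\sum G\,e_X,\qquad D=\sum G .$$

If $D>0$, let $\widehat P_t$ be the Euclidean projection of $S/D$ onto $\Delta_k$. Otherwise let $\widehat P_t=e_1$.

Suppose that samples in batch $i$ are real with probability $a_i\ge\alpha_i$. By Lemma 1 and (8), the weight of a synthetic sample has mean zero given its content and the past. The weight of a real sample is independent of its content. Hence

$$E[G\,e_X\mid\text{past}]=a_i(E_0g_i)\,p .$$

Since $a_i+(1-a_i)R\le\frac{a_i}{\alpha_i}(\alpha_i+(1-\alpha_i)R)=a_i/\phi_i$, equations (6)–(8) give

$$E[G^2\mid\text{past}]\le2(1+\gamma)\,\omega\,a_iE_0\phi_i\le\Gamma a_iE_0g_i,\qquad\Gamma=\frac{4(1+\gamma)\omega}{1-h}.\tag{9}$$

Because $\alpha_iE_0\phi_i=\psi(\alpha_i)$, we also have

$$N':=\sum_{i=0}^tn_ia_iE_0g_i\ge\frac{1-h}2N_t .\tag{10}$$

Both $S-Dp$ and $D-N'$ are sums of martingale differences. As $\|e_X-p\|_2^2\le2$, they satisfy

$$E\|S-Dp\|_2^2\le2\Gamma N',\qquad E(D-N')^2\le\Gamma N'.$$

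On the event $\{D\ge N'/2\}$, the loss is at most $4\|S-Dp\|_2^2/N'^2$. The complement has probability at most $4\Gamma/N'$ by Chebyshev's inequality, and the loss there is at most $2$. Therefore

$$E\big[\ell_2^2(\widehat P_t,p)\big]\le\frac{16\Gamma}{N'}\le\frac{128(1+\gamma)\omega}{(1-h)^2}\cdot\frac1{N_t}.\tag{11}$$

*3) The constants:* Suppose first that $s\ge60\lambda$. For $j\ge s$,

$$\frac{(18\lambda)^j}{j!}\le\left(\frac{18e\lambda}{j}\right)^j\le(0.3e)^{60\lambda}\le e^{-12\lambda},$$

so $\gamma\le1$. Markov's inequality gives $h\le1/60$. For $j\ge s$, the ratio of consecutive binomial probabilities is

$$\frac{L-j}{(j+1)(m-1)}\le\frac{2\lambda}s\le\frac1{30},$$

so $\omega\le30/29$. The constant in (11) is then less than $300$.

In general, $\gamma\le e^{20\lambda}$ and $1-h\ge(1-1/m)^L\ge4^{-\lambda}$. The union bound $h\le\binom Lsm^{-s}$ gives $\omega\le4^\lambda$. The constant in (11) is at most $256\,e^{20\lambda}64^\lambda\le300\,e^{25\lambda}$. ∎

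## Appendix D: Proof of the Threshold for Long Documents

We use the Gärtner–Ellis theorem [24, Theorem 2.3.6] in the following form. Suppose that $\frac1L\log Ee^{\theta S_L}\to\Lambda(\theta)$ for all real $\theta$, with $\Lambda$ finite and differentiable. Then, for $\Lambda'(0)<\rho<\sup\Lambda'$,

$$-\frac1L\log\Pr\{S_L\ge\rho L\}\to\sup_{\theta\ge0}\{\theta\rho-\Lambda(\theta)\}.$$

*Proof of Theorem 4:* Let $Z_1,Z_2,\dots$ be independent with law $P_0$. Given the scores, $|J|$ is a sum of independent $\mathrm{Ber}(q(Z_j))$ variables. By the strong law of large numbers, almost surely,

$$\frac1L\sum_{j=1}^L\log\big(1+(e^\theta-1)q(Z_j)\big)\to\Lambda(\theta)=\int_0^1\log\big(1+(e^\theta-1)u^{m-1}\big)\,du$$

for all rational $\theta$, and hence for all $\theta$ by convexity. Here $\Lambda'(0)=1/m$ and $\sup\Lambda'=1$. Applying the Gärtner–Ellis theorem conditionally to $H$, and unconditionally to $h$, gives

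$$-\frac1L\log R\to C(\rho,m)\quad\text{almost surely}.\tag{12}$$

Jensen's inequality gives $\Lambda(\theta)<\log(1+(e^\theta-1)/m)$ for $\theta>0$. Evaluating this at the $\theta$ that attains $d(\rho\|1/m)$ shows that $C(\rho,m)>0$.

We have $\psi(\alpha)/\alpha=E_0[\alpha/(\alpha+(1-\alpha)R)]$. By (12) and bounded convergence, this tends to $1$ if $\beta<C(\rho,m)$ and to $0$ if $\beta>C(\rho,m)$. In the second case $N_t=M_t\psi(\alpha)/\alpha\to0$, and Theorem 2 gives $r_{t,k}\ge1/64$ for large $L$.

In the first case, choose $\beta<\beta'<C(\rho,m)$, and declare a sample real when $R\le e^{-\beta'L}$. By (12), a real sample is misclassified with probability $o(1)$. The indicator of this event is symmetric and nondecreasing in the scores. By Lemmas 1 and 3, a synthetic sample is therefore misclassified with probability at most

$$\omega\,E_0\big[R\,\mathbb 1\{R\le e^{-\beta'L}\}\big]\le\omega e^{-\beta'L}.$$

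For $j\ge s$, consecutive binomial probabilities have ratio at most $(1-\rho)/(\rho(m-1))<1$, so $\omega$ is bounded. There are $M_te^{\beta L}$ samples in total. The expected number of misclassified samples is thus at most

$$M_t\big(o(1)+\omega e^{-(\beta'-\beta)L}\big),$$

which tends to zero. ∎
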